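\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eRR}{\widetilde{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ad}[1]{\mathcal{D}\{#1\}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\ret}{\kw{return}\;}
\newcommand{\bind}[3]{\kw{do}\{#1\gets #2;\,#3\}}
\newcommand{\ite}[3]{\kw{if}\;#1\;\kw{then}\;#2\;\kw{else}\;#3}
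\newcommand{\eplus}{\mathbin{\widetilde{+}}}
\newcommand{\etimes}{\mathbin{\widetilde{\times}}}
\newcommand{\eexp}{\widetilde{\exp}\,}
\newcommand{\RF}{_{\mathtt{REINFORCE}}}
\newcommand{\RP}{_{\mathtt{REPARAM}}}
\newcommand{\EN}{_{\mathtt{ENUM}}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\fm}{\mathrel{\triangleright}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{ADEV by Normalization:\\ An Elementary Proof of a Corrected Soundness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADEV algorithm of Lew, Huot, Staton and Mansinghka turns a higher-order
probabilistic program into an estimator for the derivative of its expected value.
Its main theorem, proved by logical relations, says that this estimator is unbiased
if the input program has a finite mean and the derivative of an automatically
generated function, the \emph{witness}, is locally dominated. As printed, the
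statement needs a correction: we give a program that meets both hypotheses, but
whose derivative estimator has no mean.

We give an elementary proof, for the full language and under the same two
hypotheses, that the expected value is differentiable and that the estimator is
unbiased wherever it is integrable. The proof reduces the program to first order,
then compares estimator and witness through a linear extension of the Lebesgue
integral. It needs no logical relation, and its main induction carries no
integrability hypotheses. We also show that the two hypotheses do imply
integrability for programs without flip primitives, and for all programs if the
witness is changed to record flips. Throughout, we take seed splitting to preserve
measure, and we supply witnesses for the five combinators for which the original
paper prints none.
\end{abstract}

\section{Introduction}

Many objectives in machine learning and statistics are averages over the runs of a
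randomized program, and stochastic optimization calls for unbiased estimates of
their derivatives. ADEV~\cite{adev} produces such estimates automatically. From a
program $t$ with a real parameter $\theta$ and mean $\loss(\theta)$, it generates
two things:
\begin{itemize}[leftmargin=*]
\item a probabilistic program, the \emph{output}, which is meant to have mean
  $\loss'(\theta)$;
\item a deterministic \emph{witness} $(h_1,h_2)$, which is meant to satisfy
  $\loss(\theta)=\int h_1(\theta,s)\,ds$ and $h_2=\partial_\theta h_1$.
\end{itemize}
The main theorem~\cite[Thm.~6.1]{adev} asserts that the output is unbiased if
$\loss$ is finite and $h_2$ is locally dominated. Its proof assigns a notion of
correctness to every type, including function types and monadic types. It develops
these notions over five versions of the language, and requires each primitive to
preserve them.

In this paper we give a direct proof that makes no correctness assertion about
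higher-order values. We also repair the statement. Consider the program
\begin{equation}\label{eq:counter}
\begin{aligned}
\lambda\theta.\ \kw{E}\big(\kw{do}\{\,& x\gets\kw{normal}\RP(0,1);\
   b\gets\kw{flip}\RF\,\tfrac12;\\
 & \kw{let}\;y=\sin(\theta\times\exp(x\times x));\
   \ite{b}{\ret y}{\ret(0-y)}\,\}\big).
\end{aligned}
\end{equation}
It is bounded, and its witness vanishes because the two branches cancel. Yet its
output at $\theta=0$ is $\pm\exp(x^2)$ with $x$ standard normal, which has no mean
(Example~\ref{ex:counter}). So the printed theorem cannot be proved word for word.
We show that the existence of this mean is the only part of it that can fail.

\head{\textit{Contributions.}} We work with the full language of~\cite[\S7]{adev},
under the conventions of Section~\ref{sec:conventions}, which fill in what that
paper leaves unspecified. Assume that $\loss$ is finite and $h_2$ is locally
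dominated.
\begin{enumerate}[leftmargin=*]
\item \textbf{An elementary proof.} We prove that $\loss$ is differentiable, and
  that the output has mean $\loss'(\theta)$ at each $\theta$ where it is integrable
  (Theorem~\ref{thm:main}). Sections~\ref{sec:normal}--\ref{sec:proof} contain the
  whole argument, for every primitive.
\item \textbf{A sharp statement.} Integrability is part of what it means to be
  unbiased, so our proviso is necessary as well as sufficient.
\item \textbf{The printed conclusion, recovered.} The proviso holds automatically
  for programs without flips. It holds for all programs if domination is checked
  for a witness that keeps the two outcomes of a flip apart
  (Theorem~\ref{thm:recorded}).
\end{enumerate}

\head{\textit{Key challenges.}} Three observations keep the proof short.
\begin{enumerate}[leftmargin=*]
\item \textbf{Challenge: Higher-order subterms.} Unbiasedness has no immediate
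  meaning at a type such as $P(\RR\to\RR)$.

  \textbf{Solution: Remove them.} The language has no recursion and ADEV respects
  $\beta$-reduction and the monad laws. So it suffices to treat first-order programs
  (Sec.~\ref{sec:normal}). Brunel, Mazza and Pagani~\cite{bmp} used this strategy
  for deterministic programs.

\item \textbf{Challenge: Intermediate integrals may not exist.} The hypotheses
  concern the whole program. The witness of a subprogram need not be integrable.

  \textbf{Solution: Give every function an integral.} We extend the Lebesgue
  integral linearly to all functions (Sec.~\ref{sec:means}). The induction then
  becomes linear algebra, and domination is used once, at the end.

\item \textbf{Challenge: Many gradient estimators.} Each sampling primitive comes
  with its own derivative rule.

  \textbf{Solution: One formula.} In dual-number arithmetic, the four samplers other
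  than the flips follow a single importance-weighting rule
  (Sec.~\ref{sec:background}), which we check once.
\end{enumerate}

\section{Background: The ADEV Language and Macro}\label{sec:background}

This section restates the definitions of~\cite{adev} in the notation we need. We
write $\DD=\RR[\eps]/(\eps^2)$ for the dual numbers. On dual numbers and
$\DD$-valued objects, the subscripts $1$ and $2$ denote components:
$y=y_1+\eps y_2$.

\subsection{Syntax and Semantics}

The \emph{data types} $\delta$ are the \emph{smooth} types
$\KK\in\{\RR,\RR_{>0},\II=(0,1)\}$ and the \emph{non-smooth} types $\KK^*$,
$\mathbb{N}$, $\mathbb{B}$ and $\mathbf{1}$. Types and terms are
\begin{align*}
\tau &::= \delta\mid\eRR\mid P\,\tau\mid\tau\times\tau\mid\tau\to\tau,\\
t &::= x\mid c\mid\lambda x.t\mid t\,t\mid(t,t)\mid\kw{fst}\,t\mid\kw{snd}\,t
   \mid\ite{t}{t}{t}\mid\ret t\mid\bind{x}{t}{t},
\end{align*}
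with the usual typing rules and with $\kw{let}$ as an abbreviation. Here $P$ is the
probability monad, and a value of type $\eRR$ is the law of a real random variable,
called an \emph{estimator}. The primitives $c$ are:
\begin{itemize}[leftmargin=*]
\item \emph{Operations} $f:\delta_1\times\dots\times\delta_k\to\delta$, with
  $k\ge0$: constants, arithmetic, comparisons, and the coercions $\KK^*\to\KK$. They
  denote total Borel functions. If $\delta$ is non-smooth, so is every $\delta_i$.
  Otherwise $f$ is $C^1$ in its smooth arguments.
\item \emph{Distributions} $p$: the two \emph{flips}
  $\kw{flip}\RF,\kw{flip}\EN:\II\to P\,\mathbb{B}$, both Bernoulli, and the four
  \emph{samplers} of Table~\ref{tab:samplers}.
\item The cast $\kw{E}:P\,\RR\to\eRR$, which denotes the identity, and the five
  \emph{combinators} of Table~\ref{tab:combinators}, which have result type $\eRR$.
\end{itemize}
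The semantics $\sem{-}$ is defined in quasi-Borel spaces~\cite{qbs}. We use only that
it is compositional, validates the standard equations of
Section~\ref{sec:normal}, and gives first-order programs their usual meaning as
Borel functions and kernels.

\begin{table}[t]
\centering
\caption{A sampler draws $u$ with Lebesgue density $q$ on $U$, and returns $g$.}
\label{tab:samplers}
\smallskip
\begin{tabular}{lllll}
\toprule
Sampler & Type & $U$ & $q(u)$ & $g(u)$\\
\midrule
$\kw{uniform}$ & $P\,\II^*$ & $(0,1)$ & $1$ & $u$\\
$\kw{normal}\RF(\mu,\sigma)$ & $P\,\RR^*$ & $\RR$ & $\mathcal{N}(u;\mu,\sigma)$ & $u$\\
$\kw{normal}\RP(\mu,\sigma)$ & $P\,\RR$ & $\RR$ & $\mathcal{N}(u;0,1)$ & $\mu+\sigma u$\\
$\kw{geometric}\RF(r)$ & $P\,\mathbb{N}$ & $[0,\infty)$
   & $r(1-r)^{\lfloor u\rfloor}$ & $\lfloor u\rfloor$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Macro}

The macro $\ad{-}$ preserves the structure of terms. It replaces smooth numbers by
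dual numbers and leaves non-smooth data alone. An operation with a smooth result
becomes its \emph{dual lift} $y\mapsto f(y_1)+\eps\,\nabla f(y_1)\cdot y_2$, taken in
the smooth arguments. A value of type $\eRR$ becomes a pair $(X,w)$, where $X$ is (the
law of) a random dual number and the \emph{witness} $w:\RR\to\DD$ is a Borel function
of a \emph{seed}. Finally, $P$ becomes the continuation monad with answer type
$\ad{\eRR}$, and $\kw{E}$ supplies the continuation $\ad{\kw{exact}}$.

\head{Seeds.} Seeds are paired by a Borel isomorphism
$\langle-,-\rangle:\RR^2\to\RR$ that preserves Lebesgue measure. Its inverse is called
$\kw{split}$ in~\cite{adev}. Let $\phi$ be the indicator function of $(0,1)$, and put
\[
(w\otimes w')\langle u,s\rangle=w(u)\,w'(s),\qquad
\Big(\bigsqcup_{k}w^k\Big)\langle u,s\rangle=w^{\lfloor u\rfloor}(s).
\]
Here $w^0,w^1,\dots$ is a finite or infinite sequence, and the value is $0$ if
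$\lfloor u\rfloor$ is not one of its indices. Let $w^{\otimes0}=\phi$ and
$w^{\otimes(n+1)}=w\otimes w^{\otimes n}$.

\head{Samplers.} For fixed $u\in U$, let $Q(u)$ and $G(u)$ be the dual lifts of $q(u)$
and $g(u)$, as functions of the sampler's parameters. (If the sample has non-smooth
type, $G(u)=g(u)$.) Given a continuation $x\mapsto(X^x,w^x)$, the translated sampler
returns
\begin{equation}\label{eq:sampler}
X=\frac{Q(u)}{Q_1(u)}\,X^{G(u)}\ \text{ with }u\sim Q_1,
\qquad w\langle u,s\rangle=Q(u)\,w^{G(u)}(s).
\end{equation}
Any product with a factor $Q(u)$ is read as $0$ for $u\notin U$. Since
$Q/Q_1=1+\eps\,Q_2/Q_1$, the weight adds the usual score term to the second
component. So~\eqref{eq:sampler} is a restatement of the four rules
in~\cite[Appx.~C]{adev}.

\head{Flips.} For a dual parameter $r$, put $Q(\kw{True})=r$ and
$Q(\kw{False})=1-r$. Then
\begin{equation}\label{eq:flip}
X\RF=\frac{Q(b)}{Q_1(b)}\,X^b\ \text{ with }b\sim Q_1,\qquad
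X\EN=\sum_bQ(b)X^b,\qquad w=\sum_bQ(b)\,w^b.
\end{equation}
The two draws in $X\EN$ are independent, and both flips have the witness $w$.

\head{Combinators.} These are given in Table~\ref{tab:combinators}. For a real random
variable $R$, we write $\Pois(R)=\exp(2)\prod_{i=1}^N(R^i/2)$, where $N$ is Poisson
with mean $2$ and the $R^i$ are independent copies of $R$.

\begin{table}[t]
\centering
\caption{The combinators. The operands $e,e'$ have source estimators $S,S'$ and
translations $(X,w),(X',w')$. All draws are independent, including the draw of $X_2$
in the last row. In $\kw{minibatch}$, $f:\mathbb{N}\to\RR$ and the $i_j$ are uniform
on $\{1,\dots,M\}$; if $k=0$ or $M=0$, it returns $\sum_{i=1}^Mf(i)$ exactly.}
\label{tab:combinators}
\smallskip
\begin{tabular}{llll}
\toprule
Term & Source estimator & Dual estimator & Witness\\
\midrule
$\kw{exact}\;y$ & $y$ & $y$ & $y\,\phi$\\
$\kw{minibatch}\;M\,k\,f$ & $\frac Mk\sum_{j=1}^kf(i_j)$ & $\frac Mk\sum_{j=1}^kf(i_j)$
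  & $f(1)\phi\sqcup\dots\sqcup f(M)\phi$\\
$e\eplus e'$ & $2S$ or $2S'$ (fair coin) & $2X$ or $2X'$ (fair coin) & $w\sqcup w'$\\
$e\etimes e'$ & $SS'$ & $XX'$ & $w\otimes w'$\\
$\eexp e$ & $\Pois(S)$ & $\Pois(X_1)(1+\eps X_2)$ & $\bigsqcup_{n\ge0}w^{\otimes n}/n!$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Conventions}\label{sec:conventions}

We have fixed three details. First, \cite{adev} prints witnesses for the six
distributions only. The last column of Table~\ref{tab:combinators} is ours: it writes
each source mean as an integral over the choices that the combinator makes. Second,
\cite{adev} allows $\kw{split}$ to be any measurable isomorphism. We require it to
preserve measure, so that an integral over one seed is an integral over its two
halves. (One is obtained by mapping unit intervals to unit
squares~\cite[Thm.~17.41]{kechris}.) Third, we read the printed value $(0,0)$ of the
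dual zeroth power as a misprint for $(1,0)$.

\subsection{Correctness Criterion}

For a closed term $t:\KK\to\eRR$, let $S^\theta$ have law $\sem{t}(\theta)$, and put
\[
(X^\theta,w^\theta)=\sem{\ad{t}}(\theta+\eps),\qquad
h(\theta,s)=w^\theta(s),\qquad \loss(\theta)=\EE\,S^\theta.
\]
The \emph{output} of ADEV at $\theta$ is $X^\theta_2$. As in~\cite{adev}, a mean is
said to exist only if the variable is integrable.

\begin{definition}[unbiased derivative; local domination]
The output is an \emph{unbiased derivative} of $\sem{t}$ if $\loss$ is finite and
differentiable and, for all $\theta\in\KK$, the variable $X^\theta_2$ is integrable
with mean $\loss'(\theta)$. The function $h_2$ is \emph{locally dominated} if each
point of $\KK$ has a neighborhood $J$ and an integrable $\gamma:\RR\to[0,\infty)$
such that $|h_2(\theta,s)|\le\gamma(s)$ for all $\theta\in J$ and $s\in\RR$.
\end{definition}

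\begin{example}[the output need not be integrable]\label{ex:counter}
For program~\eqref{eq:counter}, $|S^\theta|\le1$. By~\eqref{eq:flip}, the witness of
the flip is $\frac12y\phi-\frac12y\phi=0$, so $h=0$ by~\eqref{eq:sampler}. Both
hypotheses of~\cite[Thm.~6.1]{adev} hold. All weights $Q/Q_1$ equal $1$, so
$X^\theta_2=\pm\exp(x^2)\cos(\theta\exp(x^2))$, and
\[
\EE\,|X^0_2|=\frac1{\sqrt{2\pi}}\int\exp(x^2/2)\,dx=\infty.
\]
The only feature of our added witnesses used here is that the witness of
$\kw{exact}\;y$ is linear in $y$.
\end{example}

\section{Warm-up: Reducing to First-Order Programs}\label{sec:normal}

\subsection{Normal Forms}

For terms of the same type in the same context, write $s\equiv t$ if
$\sem{s}=\sem{t}$ and $\sem{\ad{s}}=\sem{\ad{t}}$. This is a congruence. Equivalent
programs have the same source estimator, output and witness. Define \emph{frames} by
\[
F::=[\,]\,t\mid\kw{fst}\,[\,]\mid\kw{snd}\,[\,]\mid\bind{x}{[\,]}{t}\mid\ite{[\,]}{t}{t}.
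\]
The macro commutes with substitution, and both $P$ and its translation are monads.
So $\equiv$ satisfies the $\eta$-laws and, with bound variables chosen fresh,
\begin{gather*}
(\lambda x.s)\,t\equiv s[t/x],\qquad \kw{fst}(s,t)\equiv s,\qquad
\kw{snd}(s,t)\equiv t,\qquad \bind{x}{\ret t}{s}\equiv s[t/x],\\
\bind{y}{\bind{x}{r}{s}}{t}\equiv\bind{x}{r}{\bind{y}{s}{t}},\qquad
t\equiv\bind{x}{t}{\ret x},\\
F[\ite{b}{s}{t}]\equiv\ite{b}{F[s]}{F[t]}.
\end{gather*}
The last equation holds in each semantics by cases on the value of $b$.

After $\eta$-expansion, each primitive occurs fully applied, as $c(\vec t\,)$. The last
argument of $\kw{minibatch}$ then has the form $\lambda i.t$, and we treat this binder
as part of the primitive's syntax. \emph{Neutral} and \emph{normal} terms are
\begin{align*}
n&::=x\mid c(\vec v)\mid n\,v\mid\kw{fst}\,n\mid\kw{snd}\,n,\\
v&::=n\mid\lambda x.v\mid(v,v)\mid\ret v\mid\bind{x}{n}{v}\mid\ite{n}{v}{v}.
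\end{align*}
The \emph{head} of a neutral term is the $x$ or $c$ from which it is built. A frame is
normal if its subterms are, and then $F[n]$ is normal for every neutral $n$. The next
proof is the standard induction on types~\cite{jm,clf}.

\begin{lemma}[normalization]\label{lem:norm}
Every term is equivalent to a normal term.
\end{lemma}
\begin{proof}
Call such a term \emph{good}. We show by induction on the type $\tau$ that, for all
normal $v:\tau$,
\begin{enumerate}[label=(\alph*),nosep]
\item $F[v]$ is good for every normal frame $F$;
\item $r[v/x]$ is good for every normal $r$, and is equivalent to a neutral term if
  $r$ is neutral with head other than $x$.
\end{enumerate}

For (a), use induction on $v$. If $v$ is neutral, $F[v]$ is normal. If $v$ is a
conditional, move $F$ into its branches. If $v=\bind{x}{n}{v'}$, then $F$ is a
$\kw{do}$ frame, and associativity moves it onto $v'$. In the remaining cases $F[v]$
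contracts either to a component of $v$, or to an instance of (b) at a smaller type.

For (b), use induction on $r$. Variables are immediate. For an abstraction, a pair, a
$\kw{return}$ or a primitive, apply the hypothesis to the subterms. Otherwise
$r=F[n]$, and the hypothesis gives $r[v/x]\equiv F'[v']$ with $F'$ and $v'$ normal. If
the head of $n$ is not $x$, we can take $v'$ neutral. Then $F'[v']$ is normal, and is
neutral if $r$ is. If the head is $x$, the type of $n$ is $\tau$ or a subexpression
of $\tau$, so (a) applies.

The lemma follows by induction on terms, using (a) for terms of the form $F[s]$.
\end{proof}

\begin{corollary}[first-order form]\label{cor:fo}
For every closed $t:\KK\to\eRR$, the term $t\,\theta$ is equivalent to a term $e$ of the
following grammar, in which all variables have data types:
\begin{align*}
a:\delta\quad&::=\ x\mid f(\vec a)\mid\ite{a}{a}{a},\\
m:P\,\RR\quad&::=\ \ret a\mid\bind{x}{p(\vec a)}{m}\mid\ite{a}{m}{m},\\
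e:\eRR\quad&::=\ \kw{E}\,m\mid\kw{minibatch}(a,a,\lambda i.a)\mid e\eplus e\mid
   e\etimes e\mid\eexp e\mid\ite{a}{e}{e}.
\end{align*}
Every distribution occurring in $e$ occurs in $t$.
\end{corollary}
\begin{proof}
Normalize $t\,\theta$; this introduces no new distribution. In a context of data
variables, a neutral term must be $x$ or $c(\vec v)$, because neither has a function or
product type. In particular, a neutral term of monadic type is a distribution, so
$\kw{do}$ binds only data variables. The same is true of $\kw{minibatch}$. The grammar
follows by induction on the normal term, once we rewrite $\kw{exact}\;a$ as
$\kw{E}(\ret a)$, and a final $p(\vec a)$ as $\bind{x}{p(\vec a)}{\ret x}$.
\end{proof}

Unfolding the continuation monad gives the translation of $\kw{E}\,m$ by recursion on
$m$. For $\ret a$, it is that of $\kw{exact}\;a$. For $\bind{x}{p(\vec a)}{m'}$, it
is~\eqref{eq:sampler} or~\eqref{eq:flip}, with the translation of $\kw{E}\,m'$ as
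continuation. A conditional selects one of its branches.

\subsection{Differentiating the Witness}

\begin{definition}[jet; curve of environments]
The \emph{jet} of a $C^1$ function $y:\KK\to\RR$ is
$\theta\mapsto y(\theta)+\eps y'(\theta)$. A \emph{curve of environments} assigns a
constant to each non-smooth variable, and a $C^1$ function of $\theta\in\KK$ to each
smooth variable, with values in its type. Along such a curve, we evaluate source terms
using these functions, and translated terms using their jets.
\end{definition}

\begin{lemma}[chain rule]\label{lem:jet}
The following hold along every curve of environments.
\begin{enumerate}[label=(\roman*),nosep]
\item A term $a$ of non-smooth type has a constant value, shared by its translation.
  For $a$ of smooth type, the value of the translation is the jet of the source value.
\item For each $e$ and each seed $s$, the witness value $w(s)$, as a function of
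  $\theta$, is a jet.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use induction on $a$. An operation with a non-smooth result has constant
arguments. For the other operations, use the chain rule. A condition has non-smooth
type, so it always selects the same branch.

For (ii), use induction on $m$ and then on $e$. By (i), conditions and minibatch sizes
are constant. For a fixed $u\in U$, the weight $Q(u)$ is a jet, and binding $x$ to
$g(u)$ gives another curve of environments, in which the translation sees $G(u)$. The
same holds for a fixed outcome of a flip. So, at a fixed seed, each witness formula is
a finite sum of finite products of jets, and hence is a jet.
\end{proof}

\section{Taking Means without Integrability Hypotheses}\label{sec:means}

We would now like to show that the mean of each estimator is the integral of its
witness. For a subprogram, neither side need exist. So we give the integral a value
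in all cases, and we compare it with just those means that do exist.

\begin{definition}[total integral]
A \emph{total integral} is a linear functional $\Lambda$ on the space of all functions
$\RR\to\RR$ that agrees with the Lebesgue integral on Lebesgue-integrable functions.
\end{definition}

Total integrals exist, because a linear functional on a subspace extends to the whole
vector space. We require neither positivity nor continuity. We use the complete
Lebesgue measure, so changing $f$ on a null set does not change $\Lambda f$. On
$\DD$-valued functions we apply $\Lambda$ componentwise. Then
$\Lambda(y\,w)=y\,\Lambda w$ for every $y\in\DD$.

\begin{lemma}[iteration]\label{lem:iterate}
If $\Lambda$ and all $\Lambda_u$, for $u\in\RR$, are total integrals, then so is
\[
f\ \longmapsto\ \Lambda\big(u\mapsto\Lambda_u(f\langle u,-\rangle)\big).
\]
\end{lemma}
\begin{proof}
The map is linear. If $f$ is integrable, Fubini's theorem says that
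$f\langle u,-\rangle$ is integrable for almost all $u$, and that its integral is an
integrable function of $u$ with integral $\int f$.
\end{proof}

We write $\Lambda\otimes\Lambda'$ for the case where every $\Lambda_u$ is $\Lambda'$, and
put $\Lambda^{[0]}=\Lambda$ and $\Lambda^{[n+1]}=\Lambda\otimes\Lambda^{[n]}$. For a
sequence $(\Lambda_k)$, we write $\bigsqcup_k\Lambda_k$ for the case where the inner
integral on $[k,k+1)$ is $\Lambda_k$; the other choices are arbitrary. By linearity,
\begin{equation}\label{eq:rules}
(\Lambda\otimes\Lambda')(w\otimes w')=\Lambda w\cdot\Lambda'w',\quad
\Lambda^{[n]}w^{\otimes n}=(\Lambda w)^n,\quad
\Big(\bigsqcup_k\Lambda_k\Big)\Big(\bigsqcup_kw^k\Big)=\sum_k\Lambda_kw^k.
\end{equation}
The last identity is asserted when the series converges absolutely, in which case the
outer integrand is an integrable step function.

\begin{definition}[formal mean]
Let $X$ be a random element of $V\in\{\RR,\DD\}$. We call $z\in V$ a \emph{formal mean}
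of $X$, and write $X\fm z$, if $\EE\,\ell(X)=\ell(z)$ for every $\RR$-linear
$\ell:V\to\RR$ such that $\ell(X)$ is integrable.
\end{definition}

Formal means need not be unique. They are preserved by linear maps, such as
multiplication by a fixed dual number or projection to a component.

\begin{lemma}[rules for formal means]\label{lem:means}\leavevmode
\begin{enumerate}[label=(M\arabic*),nosep,leftmargin=*]
\item Let $X$ be obtained by drawing $u$ with density $q$, and then drawing $X^u$. If
  $X^u\fm z(u)$ whenever $q(u)>0$, then $X\fm\Lambda(qz)$ for every total integral
  $\Lambda$. In particular, a discrete mixture with probabilities $q(k)$ has formal mean
  $\sum_kq(k)z(k)$ if this series converges absolutely.
\item If $X\fm z$ and $X'\fm z'$ are independent, and $B$ is affine in each of its two
  arguments, then $B(X,X')\fm B(z,z')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(M1) Suppose $\ell(X)$ is integrable. By Fubini's theorem, $\ell(X^u)$ is integrable for
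almost every $u$ with $q(u)>0$, and so has mean $\ell(z(u))$. By the same theorem,
$q\,\ell(z)$ is integrable, and
$\EE\,\ell(X)=\int q\,\ell(z)=\Lambda(q\,\ell(z))=\ell(\Lambda(qz))$. For a discrete
mixture, take $q$ and $z$ constant on each $[k,k+1)$.

(M2) Suppose $\ell(B(X,X'))$ is integrable. For almost every value $y$ of $X$, the
variable $\ell(B(y,X'))$ is integrable and affine in $X'$, so its mean is
$\ell(B(y,z'))$. By Fubini's theorem, $\ell(B(X,z'))$ is integrable, with the same mean
as $\ell(B(X,X'))$. It is affine in $X$, so that mean is $\ell(B(z,z'))$.
\end{proof}

\section{Proving ADEV Correct}\label{sec:proof}

Fix a curve of environments. A first-order term $e$ then has a source estimator $S$ and
a translation $(X,w)$, all depending on $\theta$. We say that a total integral $\Lambda$
\emph{fits} $e$ if
\[
X\fm\Lambda w\quad\text{and}\quad S\fm(\Lambda w)_1\qquad\text{for all }\theta.
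\]
Note that one $\Lambda$ must serve for every $\theta$.

\begin{lemma}[main lemma]\label{lem:fit}
Along any curve of environments, every first-order term $e$ is fitted by some total
integral.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:jet}(i), a conditional selects the same branch for all $\theta$, in
both the source and the translation. So conditionals need no further attention.

\emph{Expectations.} Fix any total integral $\Lambda$. We show by induction on $m$ that
$\Lambda^{[n]}$ fits $\kw{E}\,m$, along every curve, whenever $n$ is at least the number
of occurrences of $\kw{do}$ in $m$.
\begin{itemize}[leftmargin=*]
\item For $\ret a$, with dual value $y$, we have $X=y$, $S=y_1$ and
  $\Lambda^{[n]}(y\phi)=y$.
\item For a sampler, put $z(u)=\Lambda^{[n-1]}w^{G(u)}$. Then
  $\Lambda^{[n]}w=\Lambda(Qz)$ by~\eqref{eq:sampler}. The induction hypothesis and (M1)
  give
  \[
  X\fm\Lambda\Big(Q_1\cdot\frac{Q}{Q_1}\,z\Big)=\Lambda(Qz),\qquad
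  S\fm\Lambda(Q_1z_1)=(\Lambda(Qz))_1.
  \]
\item For a flip, put $z(b)=\Lambda^{[n]}w^b$. Then $\Lambda^{[n]}w=\sum_bQ(b)z(b)$
  by~\eqref{eq:flip}. By the induction hypothesis, this is a formal mean of $X\RF$,
  using (M1), and of $X\EN$, using (M2). Its first component is a formal mean of $S$,
  using (M1).
\end{itemize}

\emph{Combinators.} We continue by induction on $e$. For $\kw{minibatch}$, any total
integral fits: the estimators take finitely many values, and $\sum_{i=1}^Mf(i)$ is both
their mean and the integral of the witness (in the first component, for the source).
For the other cases, let $\Lambda,\Lambda'$ fit the operands, and put $z=\Lambda w$ and
$z'=\Lambda'w'$. We use~\eqref{eq:rules}.
\begin{itemize}[leftmargin=*]
\item The integral $\Lambda\sqcup\Lambda'$ sends the witness of the sum to
  $z+z'=\frac12(2z)+\frac12(2z')$. It fits by (M1).
\item The integral $\Lambda\otimes\Lambda'$ sends the witness of the product to $zz'$. It
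  fits by (M2).
\item The integral $\bigsqcup_n\Lambda^{[n]}$ sends the witness of the exponential to
  $\sum_nz^n/n!=\exp(z_1)(1+\eps z_2)$. For any real $R\fm z_1$, repeated use of (M2),
  followed by (M1), gives
  \[
  \Pois(R)\fm\sum_n\frac{\exp(-2)\,2^n}{n!}\,\exp(2)\Big(\frac{z_1}2\Big)^n=\exp(z_1).
  \]
  Taking $R=S$ settles the source. Taking $R=X_1$ and using (M2) again gives
  $\Pois(X_1)(1+\eps X_2)\fm\exp(z_1)(1+\eps z_2)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[correctness of ADEV]\label{thm:main}
Let $t:\KK\to\eRR$ be a closed term of the full language, where
$\KK\in\{\RR,\RR_{>0},\II\}$, with the macro as in Section~\ref{sec:background}. Suppose
that $S^\theta$ is integrable for all $\theta\in\KK$ and that $h_2$ is locally dominated.
Then $\loss$ is differentiable, $\loss'(\theta)=\int h_2(\theta,s)\,ds$, and
\[
\EE\,X^\theta_2=\loss'(\theta)\quad\text{at every $\theta$ where $X^\theta_2$ is integrable.}
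\]
Hence the output is an unbiased derivative of $\sem{t}$ if and only if it is integrable
for all $\theta$.
\end{theorem}
\begin{proof}
Replace $t\,\theta$ by its first-order form, and use the curve $\theta\mapsto\theta$. By
Lemma~\ref{lem:jet}, $h_2=\partial_\theta h_1$. By Lemma~\ref{lem:fit}, some $\Lambda$
fits. As every $S^\theta$ is integrable, $\loss(\theta)=\Lambda h_1(\theta,-)$ for all
$\theta$.

Fix $\theta$, and let $\gamma$ dominate $h_2$ on an interval around it. For
$\eta\ne\theta$ in that interval, the mean value theorem bounds the Borel function
\[
d^\eta(s)=\frac{h_1(\eta,s)-h_1(\theta,s)}{\eta-\theta}
\]
by $\gamma$ in absolute value. So $d^\eta$ is integrable. By linearity of $\Lambda$ and
dominated convergence,
\[
\frac{\loss(\eta)-\loss(\theta)}{\eta-\theta}=\Lambda d^\eta=\int d^\eta(s)\,ds
\ \xrightarrow[\eta\to\theta]{}\ \int h_2(\theta,s)\,ds=(\Lambda w^\theta)_2.
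\]
Since $X^\theta\fm\Lambda w^\theta$, the right-hand side is $\EE\,X^\theta_2$ whenever
$X^\theta_2$ is integrable.
\end{proof}

\section{Stronger Guarantees with Recorded Flips}\label{sec:recorded}

The proof of correctness is complete. We now ask when its proviso is automatic.
Example~\ref{ex:counter} arises because the witness in~\eqref{eq:flip} adds the two
branches at the same seed. This is the only source of the problem.

\begin{definition}[recorded witness]
The \emph{recorded witness} is defined as before, except that both flips use
$w=Q(\kw{True})\,w^{\kw{True}}\sqcup Q(\kw{False})\,w^{\kw{False}}$.
\end{definition}

This change does not affect the output. Theorem~\ref{thm:main} holds for the recorded
witness with the same proof, on putting $z(b)=\Lambda^{[n-1]}w^b$ in the flip case of
Lemma~\ref{lem:fit}.

\begin{lemma}\label{lem:bound}
With the recorded witness, for each first-order $e$ and each environment there is
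$C\in[1,\infty)$ such that $\EE|\ell(X)|\le C\int|\ell(w)|$ for all linear
$\ell:\DD\to\RR$.
\end{lemma}
\begin{proof}
For $\kw{E}\,m$ we show that $C=1$ works, by induction on $m$. A $\kw{return}$ gives
equality. For a sampler, apply the hypothesis to $y\mapsto\ell(Q(u)y)$ and use
Tonelli's theorem:
\[
\EE|\ell(X)|=\int\EE\big|\ell\big(Q(u)X^{G(u)}\big)\big|\,du
\le\iint\big|\ell\big(Q(u)w^{G(u)}(s)\big)\big|\,ds\,du=\int|\ell(w)|.
\]
For either flip, $\EE|\ell(X)|\le\sum_b\EE|\ell(Q(b)X^b)|\le\int|\ell(w)|$ in the same way.

Now use induction on $e$. For $\kw{minibatch}$, the triangle inequality gives $C=1$. If
the operands have constants $C$ and $C'$, a sum has constant $\max(C,C')$. A product has
constant $CC'$, by applying the hypothesis to one factor at a time.

For the exponential, let $X,w,C$ belong to the operand, and let $(Z,W)$ be the result.
Write $\ell(y)=\alpha y_1+\beta y_2$, so that $\ell(Z)=\Pois(X_1)(\alpha+\beta X_2)$. We
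may assume that $I=\int|\ell(W)|$ is finite. The terms $n=0,1,2$ of $W$ show that
$|\alpha|\le I$, that $\int|\ell(w)|\le I$, and that
\begin{equation}\label{eq:two}
\ell\big(w(u)w(s)\big)=w_1(u)\,\ell(w(s))+\beta w_2(u)\,w_1(s)
\end{equation}
is integrable in $(u,s)$. Let $A=\int|w_1|$. If $A<\infty$, then
$\int|\beta w_2|\le(1+A)I$. Since $\EE|\Pois(R)|=\exp(\EE|R|)$, independence gives
\[
\EE|\ell(Z)|\le\exp(CA)\,\big(1+C(1+A)\big)\,I.
\]
If $A=\infty$, then~\eqref{eq:two} is integrable in $s$ only when $\beta w_2(u)=0$, so
$\beta w_2=0$ almost everywhere. Then $\alpha w_1$ is integrable, which forces
$\alpha=0$. Also $\beta X_2=0$ almost surely, by the induction hypothesis. So
$\ell(Z)=0$ almost surely.
\end{proof}

\begin{theorem}[correctness without the proviso]\label{thm:recorded}
Let $t:\KK\to\eRR$ be closed. The output is an unbiased derivative of $\sem{t}$ in each
of the following cases.
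\begin{enumerate}[label=(\roman*),nosep]
\item Every $S^\theta$ is integrable, and the recorded witness has locally dominated
  $h_2$.
\item The term $t$ contains no flip, and satisfies the two hypotheses of
  Theorem~\ref{thm:main}.
\item The only distributions in $t$ are flips. In this case both hypotheses of
  Theorem~\ref{thm:main} always hold.
\end{enumerate}
\end{theorem}
\begin{proof}
Pass to the first-order form. In case (i), Lemma~\ref{lem:bound} with $\ell(y)=y_2$
shows that the output is integrable, so Theorem~\ref{thm:main} applies. Case (ii)
follows, since the two witnesses coincide.

For (iii), use the submultiplicative norm $\|y\|=|y_1|+|y_2|$. We show by induction on
$e$ that $S^\theta$ and $\|X^\theta\|$ are integrable, and that on each compact interval
of parameters $\|w^\theta\|$ has an integrable bound $\gamma$. For $\kw{E}\,m$ and
$\kw{minibatch}$, the estimators take finitely many values, and the witness is a finite
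sum of fixed integrable functions with coefficients continuous in $\theta$. The three
remaining combinators preserve integrability, by independence. They admit the bounds
$\gamma\sqcup\gamma'$, $\gamma\otimes\gamma'$ and $\bigsqcup_n\gamma^{\otimes n}/n!$, the
last of which has integral $\exp\int\gamma$. Now apply Theorem~\ref{thm:main}.
\end{proof}

Case (iii) is the guarantee for finite distributions stated
in~\cite[Thm.~4.3 and Cor.~7.1]{adev}.

\section{Related Work}

\noindent\textbf{Correctness of ADEV.} The language, the macro, the witness, and the
idea of finishing with one use of dominated convergence are all due to Lew, Huot, Staton
and Mansinghka~\cite{adev}. Their proof extends the logical relations of Huot, Staton
and V\'ak\'ar~\cite{hsv}, and their Appendix~D derives its fundamental lemma from
Katsumata's lifting theorem~\cite{katsumata}. We use none of these results. The step of
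their argument that Example~\ref{ex:counter} contradicts is the third clause of their
Lemma~5.2, which infers the mean of the output from the integrability of the witness.
Becker et al.~\cite{becker} extend ADEV to variational inference, again with a proof by
logical relations. We know of no earlier proof of the theorem that avoids them.

\head{Correctness of AD by normalization.} The closest precedent for
Section~\ref{sec:normal} is the work of Brunel, Mazza and Pagani~\cite{bmp}, who prove
higher-order backpropagation sound by reducing deterministic programs to computational
graphs. Normalization for the monadic metalanguage was established by Benton, Bierman
and de Paiva~\cite{bbp}. Our proof of Lemma~\ref{lem:norm} follows the method of
Joachimski and Matthes~\cite{jm} and of hereditary substitution~\cite{clf}, and we claim
no novelty for it.

\head{Weights and generalized expectations.} The weight $Q/Q_1$ is the dual-number form
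of the ``magic box'' of DiCE~\cite{dice}. Its reading as an importance weight appears
in~\cite[Appx.~B.6]{adev}. Extending expectation linearly beyond integrable variables is
also an old idea; see~\cite{ssk} for finitely additive expectations. What we add is the
use of such extensions, together with formal means, to compare an estimator with its
witness.

\head{Other semantics for gradient estimation.} Arya et al.~\cite{gradinf} justify
coupling-based estimators using proof-relevant logical relations. Simm, Lucatelli Nunes
and V\'ak\'ar~\cite{simm} treat reverse mode for finite probability.
Forr\'e~\cite{forre} gives a category for differentiable probabilistic programming, with
a pathwise gradient theorem under an integrability hypothesis. These works concern other
transformations or estimators than the one studied here.

\section{Discussion}

\noindent\textbf{What the proof uses.} Beyond the equations of the semantics,
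Theorem~\ref{thm:main} rests on Fubini's theorem, one-variable calculus with the chain
rule, dominated convergence, and the extension of a linear functional. The extension
uses the axiom of choice, but it appears in neither the algorithm nor the statement.
Derivatives and probability are treated separately: Lemma~\ref{lem:jet} takes no
expectations, and the cases of Lemma~\ref{lem:fit} take no derivatives.

\head{Limitations.} A further sampler needs no new argument if it has the
form~\eqref{eq:sampler}, with a fixed support and with $q$ and $g$ continuously
differentiable in its parameters (and $g$ independent of them, if the sample is
non-smooth). Folds, recursion or new higher-order primitives would change the first-order
grammar, and there the local specifications given by logical relations remain useful. We
do not treat the extensions in~\cite[Appx.~B]{adev}, which lie outside that paper's main
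theorem. Finally, our domination hypothesis refers to the combinator witnesses of
Table~\ref{tab:combinators}, and we make no claim about other ways of choosing them.

\end{document}
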